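# Exact Elimination of the Weight in the Weighted Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

In this paper, we ask whether a weight makes the second-order cone (SOC) complementarity problem more general, and we show that it does not. For every weight in the cone, a weighted problem over $r$ SOCs of total dimension $n$ is equivalent to an unweighted problem over at most $4r$ SOCs of total dimension at most $2n+8r$. The reformulation is explicit, adds only linear equations, and preserves monotonicity. In the monotone linear case, it yields an SOC program whose objective bounds the squared residual of the weighted problem and whose feasible points of value zero give exactly the solutions. We also prove that a positive definite weight on a semidefinite cone can be eliminated in the same sense, using a larger semidefinite cone whose order we do not bound.

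## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$, where $\mathcal K^{l}=\{(x_0;x_1)\in\mathbb R\times\mathbb R^{l-1}:x_0\ge\|x_1\|\}$ is the second-order cone (SOC). Given $w\in\mathcal K$ and $F:\mathbb R^n\times\mathbb R^n\times\mathbb R^m\to\mathbb R^{n+m}$, the weighted second-order cone complementarity problem (WSOCCP) is the system

$$x\circ s=w,\qquad F(x,s,y)=0,\qquad x,s\in\mathcal K,\tag{1}$$

where $\circ$ is the blockwise Jordan product. The case $w=0$ is the ordinary problem (SOCCP).

Potra [1] proposed weighted complementarity as a model for equilibria, covering Fisher markets and Anstreicher's weighted centering problem [2]. The weighted problem has since been given its own theory and algorithms. Chi, Gowda, and Tao [3] proved existence theorems on Euclidean Jordan algebras, following work of Monteiro and Pang [4] and Yoshise [5] on interior-point maps. Liu, Chi, Yang, and Cui [6] expressed the weighted condition through the function

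$$\varphi(x,s,w)=x+s-\sqrt{x^2+s^2+x\circ s+w}\tag{2}$$

and proved the Jacobian consistency of its smoothing, thereby extending a tool for the SOCCP to the WSOCCP. Their weights may lie anywhere in $\mathcal K$, including its boundary.

This suggests a prior question: *is every WSOCCP already an SOCCP, in a way that preserves monotonicity?* The last condition is essential, since nonmonotone complementarity conditions can encode arbitrary quadratic equations.

On the nonnegative orthant the answer is easy. The conditions $xs=w$, $x,s\ge0$ say that

$$\begin{pmatrix}x&\sqrt w\\ \sqrt w&s\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}s&-\sqrt w\\-\sqrt w&x\end{pmatrix}$$

are complementary semidefinite matrices. The same device works for matrices when $w$ is a multiple of the identity. Such hyperbolic constraints underlie Nesterov's parabolic target space [7]; see also [8]. In these cases $x$ and $s$ commute, and $-s$ is the gradient of a logarithmic barrier at $x$. For a general weight both facts fail (Remark 1). Chua [9] recovers a barrier on the semidefinite cone, but for a different weighted equation. Nesterov and Nemirovskii [10, Section 7.4] and Juditsky and Nemirovski [11] reduce a monotone variational inequality to a convex or conic program once a suitable representation of its operator is available. Our notion of a lift is in the same spirit. We know of no earlier conic representation of the relation $x\circ s=w$ for a general weight.

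We answer the question affirmatively for every $w\in\mathcal K$, by an explicit formula with four cones per block (Theorems 1 and 2). The boundary weights allowed in [6] turn out to be the basic case: an interior weight is a boundary weight in one more dimension. When $F$ is affine and monotone, we obtain an SOC program whose objective dominates $\|\varphi\|^2$ on its feasible set. We then answer the same question for positive definite weights on semidefinite cones of any order (Theorem 3). That proof is not constructive. It uses the link between lifts and semidefinite factorizations due to Gouveia, Parrilo, and Thomas [12], and an ultrafilter form of Scheiderer's tensor evaluation method [13].

Section 2 defines lifts and gives a criterion for them. Section 3 constructs the lift for an SOC, and Section 4 applies it to (1). Section 5 treats semidefinite cones, and Section 6 concludes.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $\mathbb S^n_+$ for the semidefinite cone, and $\succeq$ for its order. The inner product $\langle x,s\rangle$ is $x^Ts$ for vectors and $\operatorname{tr}(x^Ts)$ for matrices, and $\|\cdot\|$ is the associated norm.

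## 2. Preliminaries

In this section, $(\mathbb V,\mathcal K)$ is either $(\mathbb R^n,\mathcal K^n)$ with $x\circ s=(x^Ts;\,x_0s_1+s_0x_1)$, or $(\mathbb S^n,\mathbb S^n_+)$ with $x\circ s=(xs+sx)/2$. In both cases $\mathcal K$ is self-dual, it is the set of squares, and $\langle e,x\circ s\rangle=\langle x,s\rangle$ for the unit element $e$. For $w\in\mathcal K$, put

$$\Gamma_w=\{(x,s)\in\mathcal K\times\mathcal K:x\circ s=w\}.$$

We use three known facts.

- (F1) If $x,s\in\mathcal K$, then $x\circ s=0$ if and only if $\langle x,s\rangle=0$ [3, Proposition 1(iii)].
- (F2) If $x+s\in\mathcal K$ and $x\circ s\in\mathcal K$, then $x,s\in\mathcal K$ [3, Proposition 1(iv)].
- (F3) If $u\in\mathcal K$ and $u^2-v^2\in\mathcal K$, then $u-v\in\mathcal K$. This follows from the monotonicity of the square root [14, Proposition 8].

**Remark 1.** On $\operatorname{int}\mathcal K^n$, the equation $x\circ s=w$ defines $s=L(x)^{-1}w$, where $L(x)h=x\circ h$. The Jacobian $-L(x)^{-1}L(s)$ is symmetric only when $L(x)$ and $L(s)$ commute, that is, when $x_1s_1^T=s_1x_1^T$. This fails whenever $x_1$ and $w_1$ are linearly independent. So if $n\ge3$ and $w\notin\mathbb Re$, the weight cannot be represented by any barrier function of $x$.

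**Definition 1.** Let $\mathcal L$ be a product of SOCs, or a semidefinite cone, in a space $\mathbb W$. A *lift* of $\Gamma_w$ over $\mathcal L$ is an affine set $\mathcal A\subset\mathbb V^2\times\mathbb W^2$ with the following properties.

(i) Any two points $(x,s,X,S)$ and $(\tilde x,\tilde s,\tilde X,\tilde S)$ of $\mathcal A$ satisfy

$$\langle x-\tilde x,s-\tilde s\rangle=\langle X-\tilde X,S-\tilde S\rangle.\tag{3}$$

(ii) $(x,s)\in\Gamma_w$ if and only if there are $X,S\in\mathcal L$ with $\langle X,S\rangle=0$ and $(x,s,X,S)\in\mathcal A$.

The lift is *square* if $\dim\mathcal A=\dim\mathbb V+\dim\mathbb W$.

Only half of (ii) has to be checked, as the next lemma shows.

**Lemma 1.** *Let $w\in\mathcal K$, and let an affine set $\mathcal A$ satisfy (i) and the "only if" part of (ii). Then $\mathcal A$ is a lift, and it is contained in a square lift. Moreover, every $(x,s,X,S)\in\mathcal A$ with $X,S\in\mathcal L$ satisfies*

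$$x,s\in\mathcal K,\qquad\|\varphi(x,s,w)\|^2\le\langle X,S\rangle.\tag{4}$$

*Proof.* Fix such a point. Each $(\tilde x,\tilde s)\in\Gamma_w$ extends to a point of $\mathcal A$ with $\tilde X,\tilde S\in\mathcal L$ and $\langle\tilde X,\tilde S\rangle=0$. By (3) and self-duality,

$$\langle x-\tilde x,s-\tilde s\rangle=\langle X,S\rangle-\langle X,\tilde S\rangle-\langle\tilde X,S\rangle\le\langle X,S\rangle.\tag{5}$$

For any $z\in\mathbb V$, (F2) shows that $\Gamma_w$ contains the pair

$$\tilde x=\tfrac12(v+z),\qquad\tilde s=\tfrac12(v-z),\qquad\text{where }v=\sqrt{z^2+4w}.\tag{6}$$

Since $\langle\tilde x,\tilde s\rangle=\langle e,w\rangle$ is constant, (5) bounds $\langle x,\tilde s\rangle+\langle\tilde x,s\rangle$ from below on $\Gamma_w$. Take $z=\pm th$ with $h\in\mathcal K$, and let $t\to\infty$. Then $(\tilde x,\tilde s)/t$ tends to $(h,0)$ or $(0,h)$. Hence $\langle h,s\rangle\ge0$ and $\langle h,x\rangle\ge0$, so $x,s\in\mathcal K$.

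Now take $z=x-s$, and put $u=x+s$. Then $x-\tilde x=s-\tilde s=(u-v)/2$, and (5) becomes

$$\tfrac14\|u-v\|^2\le\langle X,S\rangle.\tag{7}$$

If $\langle X,S\rangle=0$, then $(x,s)=(\tilde x,\tilde s)\in\Gamma_w$. Thus $\mathcal A$ is a lift.

Let $\omega$ be the square root in (2). Then $\omega^2=\frac34u^2+\frac14v^2$, so $\omega^2-(\frac34u+\frac14v)^2=\frac3{16}(u-v)^2\in\mathcal K$. By (F3) and $u\in\mathcal K$, we have $\langle u,\omega\rangle\ge\langle u,\frac34u+\frac14v\rangle$. Therefore

$$\|u-\omega\|^2\le\tfrac74\|u\|^2+\tfrac14\|v\|^2-2\langle u,\tfrac34u+\tfrac14v\rangle=\tfrac14\|u-v\|^2,$$

and (4) follows from (7).

Finally, (3) says that the direction space of $\mathcal A$ is totally isotropic for the quadratic form $\langle x,s\rangle-\langle X,S\rangle$. This form is nondegenerate, with equally many positive and negative squares. By Witt's theorem, the direction space lies in a totally isotropic subspace of half the ambient dimension. The correspondingly enlarged affine set still satisfies the hypotheses of the lemma, so it is a square lift. □

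## 3. Explicit Lift

In this section, we first assume that $w\in\operatorname{bd}\mathcal K^n\setminus\{0\}$. An orthogonal transformation of the last $n-1$ coordinates preserves the cone and both products. So we may take $w=(w_0;w_0;0)$. In any dimension at least two, write

$$[a,b,\xi]:=\Big(\frac{a+b}2;\frac{a-b}2;\xi\Big),\qquad[a,b,\xi]':=[b,a,-\xi].$$

Then $[a,b,\xi]$ lies in the SOC exactly when $a,b\ge0$ and $ab\ge\|\xi\|^2$. For $x=[a,b,\xi]$ and $s=[c,d,\eta]$,

$$\begin{aligned}2x^Ts&=ac+bd+2\xi^T\eta,\\ x\circ s&=\big[ac+\xi^T\eta,\ bd+\xi^T\eta,\ \tfrac12(a+b)\eta+\tfrac12(c+d)\xi\big].\end{aligned}\tag{8}$$

In particular, if $x$ is on the boundary of the cone, then so is $x'$, and $x^Tx'=0$. Also, $w=[\nu^2,0,0]$ with $\nu=\sqrt{2w_0}$.

We introduce free parameters $\alpha,\beta,\gamma,\delta,\theta_1,\theta_2,f,g\in\mathbb R$ and $\zeta\in\mathbb R^{n-2}$, and define

$$\begin{aligned}
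X^1&=[\alpha,\ c+d,\ -\nu],&2S^1&=[c-\beta,\ \delta,\ \theta_1],\\
X^2&=[2a-\delta-f-g,\ \gamma,\ -\nu],&2S^2&=[\beta,\ f,\ \theta_2],\\
X^3&=[f,\ g,\ \zeta],&2S^3&=[c-\gamma,\ d+\beta,\ \eta],\\
X^4&=[2a-\alpha-\delta-f,\ 2b-\delta-g,\ 2\xi-\zeta],\quad&2S^4&=[c-\beta,\ d,\ \eta].
\end{aligned}\tag{9}$$

Let $X=(X^1;\dots;X^4)$ and $S=(S^1;\dots;S^4)$. Let $\mathcal A_w$ be the affine set of all quadruples $(x,s,X,S)$ obtained as $x$, $s$, and the parameters vary.

**Lemma 2.** *On $\mathcal A_w$, one has $X^TS=x^Ts-\frac\nu2(\theta_1+\theta_2)$. Consequently, $\mathcal A_w$ satisfies (3).*

*Proof.* By (8),

$$\begin{aligned}
4(X^1)^TS^1&=\alpha(c-\beta)+\delta(c+d)-2\nu\theta_1,\\
4(X^2)^TS^2&=\beta(2a-\delta-f-g)+\gamma f-2\nu\theta_2,\\
4(X^3)^TS^3&=f(c-\gamma)+g(d+\beta)+2\zeta^T\eta,\\
4(X^4)^TS^4&=(2a-\alpha-\delta-f)(c-\beta)+(2b-\delta-g)d+2(2\xi-\zeta)^T\eta.
\end{aligned}$$

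In the sum, all terms containing $\alpha,\beta,\gamma,\delta,f,g$, or $\zeta$ cancel. What remains is $2ac+2bd+4\xi^T\eta-2\nu(\theta_1+\theta_2)$, which proves the identity. The vectors $X$ and $S$ are affine in $x$, $s$, and the parameters. Comparing the homogeneous quadratic parts of the identity gives (3). □

**Lemma 3.** *For every $(x,s)\in\Gamma_w$, the parameters can be chosen so that $X,S\in\mathcal K^3\times\mathcal K^3\times\mathcal K^n\times\mathcal K^n$ and $X^TS=0$.*

*Proof.* The entries of (9) are jointly linear in $x$, $s$, the parameters, and $\nu$. After dividing $x$ and $s$ by $\nu$, we may assume that $\nu=1$. Put $t=a+b$ and $\tau=c+d$. By (8),

$$ac+\xi^T\eta=1,\qquad bd+\xi^T\eta=0,\qquad t\eta+\tau\xi=0.$$

Thus $ac=1+bd\ge1$, so $a,c,t,\tau>0$, and

$$\eta=-\frac\tau t\xi,\qquad bd=\frac\tau t\|\xi\|^2,\qquad a\tau-td=1,\qquad tc-b\tau=1.\tag{10}$$

Choose

$$\alpha=\frac1\tau,\quad\beta=\frac1t,\quad\gamma=\frac1a,\quad\delta=\frac b{t\tau},\quad\theta_1=\frac bt,\quad\theta_2=\frac at,\quad[f,g,\zeta]=\frac1t\big[a^2,\|\xi\|^2,a\xi\big].$$

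From (10), we obtain $g=bd/\tau$ and

$$c-\beta=\frac{b\tau}t,\qquad a-\alpha=\frac{td}\tau,\qquad d+\beta=\frac{a\tau}t,\qquad c-\gamma=\frac{\tau\|\xi\|^2}{ta},\qquad\delta+g=\frac{ab}t.$$

In particular, $\delta+f+g=a$. Substitution into (9) gives

$$\begin{aligned}
X^1&=[1/\tau,\ \tau,\ -1],&2S^1&=\tfrac bt\,(X^1)',\\
X^2&=[a,\ 1/a,\ -1],&2S^2&=\tfrac at\,(X^2)',\\
X^3&=\tfrac1t\big[a^2,\ \|\xi\|^2,\ a\xi\big],&2S^3&=\tfrac\tau a\,(X^3)',\\
2S^4&=[b\tau/t,\ d,\ -\tau\xi/t],\qquad&X^4&=\tfrac{t+b}\tau\,(2S^4)'.
\end{aligned}$$

Each vector in the left column is on the boundary of its cone; for the last one, this follows from (10). Its partner is a nonnegative multiple of its reflection. Hence all four pairs are complementary. □

**Remark 2.** The construction comes from the following identity, valid on $\Gamma_w$ for $\nu=1$ and $x\in\operatorname{int}\mathcal K^n$:

$$2s=\frac b{a+b}\nabla_x\log\Big(a-\frac{\|\xi\|^2}b\Big)+\frac a{a+b}\nabla_x\log a.$$

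Thus $s$ mixes two logarithmic gradients in proportions that depend on $x$. The first two pairs in (9) represent the logarithms, and the last two account for the Schur complement and the varying proportions.

**Theorem 1.** *For every nonzero $w\in\mathcal K^n$, the set $\Gamma_w$ has a square lift over $\mathcal K^3\times\mathcal K^3\times\mathcal K^l\times\mathcal K^l$. Here $l=n$ if $w\in\operatorname{bd}\mathcal K^n$, and $l=n+1$ if $w\in\operatorname{int}\mathcal K^n$.*

*Proof.*

*Case 1.* Let $w\in\operatorname{bd}\mathcal K^n$. By Lemmas 1–3, $\mathcal A_w$ is a lift. Every parameter occurs as an entry in (9). Hence $\dim\mathcal A_w=2n+(n+6)=n+(2n+6)$, and the lift is square.

*Case 2.* Let $w\in\operatorname{int}\mathcal K^n$. Write $\det w=w_0^2-\|w_1\|^2$, and put $\hat w=(w;\sqrt{\det w})\in\operatorname{bd}\mathcal K^{n+1}\setminus\{0\}$. Define

$$\mathcal A=\big\{(x,s,X,S):((x;0),(s;\sigma),X,S)\in\mathcal A_{\hat w}\text{ for some }\sigma\in\mathbb R\big\}.$$

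The added coordinate contributes nothing to the left side of (3), so $\mathcal A$ satisfies (3).

Let $(x,s)\in\Gamma_w$. Then $x_0>0$, and $\sigma=\sqrt{\det w}/x_0$ gives $(x;0)\circ(s;\sigma)=(w;x_0\sigma)=\hat w$. Expanding $w=x\circ s$ yields

$$\det w=x_0^2\det s-\big(s_0^2\|x_1\|^2-(x_1^Ts_1)^2\big)\le x_0^2\det s.$$

Thus $(s;\sigma)\in\mathcal K^{n+1}$, and Lemma 3 applies to $((x;0),(s;\sigma))$. By Lemma 1, $\mathcal A$ is a lift. The vector $(s;\sigma)$ can be recovered from $S^2$ and $S^4$. Hence $\dim\mathcal A=\dim\mathcal A_{\hat w}-1=n+(2n+8)$, and the lift is square. □

## 4. Unweighted Reformulation

We now return to the product cone $\mathcal K$ of problem (1). In this section, the subscript $i$ denotes the $i$th block.

**Definition 2.** Let $\kappa\ge0$. The map $F$ has the *Cartesian $P_*(\kappa)$ property* if $F(x,s,y)=F(\tilde x,\tilde s,\tilde y)$ implies

$$\sum_it_i+4\kappa\sum_i\max\{t_i,0\}\ge0,\qquad\text{where }t_i=\langle x_i-\tilde x_i,s_i-\tilde s_i\rangle.\tag{11}$$

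For $\kappa=0$, we call $F$ *monotone*. An example is $F(x,s)=f(x)-s$ with a monotone map $f$.

For each block with $w_i\ne0$, let $\mathcal A_i$ be the lift of Theorem 1. For $w_i=0$, use the square lift $X_i=x_i$, $S_i=s_i$. Let $\mathcal L\subset\mathbb R^N$ be the product of all the cones used. Since the lifts are square, their product is the zero set of an affine map $G:\mathbb R^{2n+2N}\to\mathbb R^{n+N}$, which does not depend on $F$. Put

$$Y=(x,s,y),\qquad\hat F(X,S,Y)=\begin{pmatrix}F(x,s,y)\\G(x,s,X,S)\end{pmatrix}\in\mathbb R^{N+(2n+m)}.$$

Then the SOCCP

$$X\circ S=0,\qquad\hat F(X,S,Y)=0,\qquad X,S\in\mathcal L\tag{12}$$

has exactly the form (1), with weight zero.

**Theorem 2.** *Let $w\in\mathcal K$. Then $\mathcal L$ is a product of at most $4r$ SOCs, $N\le2n+8r$, and the following statements hold.*

*(i) For any $F$, a point $Y=(x,s,y)$ solves (1) if and only if $(X,S,Y)$ solves (12) for some $X,S$.*

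*(ii) If $F$ has the Cartesian $P_*(\kappa)$ property, then so does $\hat F$, with the same $\kappa$. In particular, monotonicity is preserved.*

*(iii) If $F$ is affine and monotone, then*

$$\min\ X^TS\quad\text{subject to}\quad\hat F(X,S,Y)=0,\quad X,S\in\mathcal L\tag{13}$$

*is a convex program, expressible as an SOC program with at most $8r+1$ cone constraints. Every feasible point satisfies*

$$F(x,s,y)=0,\qquad x,s\in\mathcal K,\qquad\|\varphi(x,s,w)\|^2\le X^TS.\tag{14}$$

*The solutions of (1) are exactly the $Y$-components of the feasible points of value zero. In particular, if (1) is solvable, they are the $Y$-components of the optimal solutions of (13).*

*Proof.* The size bounds follow from Theorem 1.

(i) Apply Definition 1(ii) and (F1) to each block.

(ii) Take two points with the same value of $\hat F$. Then (11) holds for their $Y$-components. Since the values of $G$ agree, the difference of their $i$th blocks lies in the direction space of $\mathcal A_i$. Put $t_{ij}=\langle X_i^j-\tilde X_i^j,S_i^j-\tilde S_i^j\rangle$, where $j$ runs over the cones of the $i$th lift. By (3), $\sum_jt_{ij}=t_i$, and hence $\sum_j\max\{t_{ij},0\}\ge\max\{t_i,0\}$. So (11) also holds for the numbers $t_{ij}$.

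(iii) By (ii), the quadratic part of $X^TS$ is nonnegative on the direction space of the affine set $\{\hat F=0\}$. On this set, the objective is therefore the sum of an affine function and the squared norm of an affine map. Its epigraph needs one SOC constraint, and $X,S\in\mathcal L$ need at most $8r$. Summing (4) over the blocks gives (14). The remaining assertions follow from (i) and the nonnegativity of the objective. □

## 5. Semidefinite Cones

In this section, $\mathbb V=\mathbb S^n$, and $w$ is positive definite with least eigenvalue $\lambda_w$. Let $\mathcal X$ be the set of positive definite matrices. For $x\in\mathcal X$ and $v\in\mathbb S^n$, the equation $x\circ s=v$ has the unique solution

$$s_v(x)=2\int_0^\infty\exp(-tx)\,v\,\exp(-tx)\,dt.$$

It is linear in $v$ and semidefinite for $v\succeq0$. Also, $s_I(x)=x^{-1}$ and $\langle x,s_v(x)\rangle=\operatorname{tr}v$. In particular,

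$$s_w(x)\succeq\lambda_wx^{-1}.\tag{15}$$

A null vector $h$ of $x$ satisfies $h^T(x\circ s)h=0$. Hence $\Gamma_w$ is the graph of $s_w$ over $\mathcal X$. Our aim is to factor the function $k_w$, where

$$k_v(x,\tilde x):=-\langle x-\tilde x,s_v(x)-s_v(\tilde x)\rangle=\langle\tilde x,s_v(x)\rangle+\langle x,s_v(\tilde x)\rangle-2\operatorname{tr}v.\tag{16}$$

Below, $c$ denotes a positive constant that may change from line to line.

**Lemma 4.** *There is $c>0$ such that all $D,\tilde D\in\mathcal X$ of trace one satisfy*

$$\sqrt{\langle s_w(D),\tilde D\rangle\langle s_w(\tilde D),D\rangle}\ge\operatorname{tr}w+c\|\tilde D-D\|^2.$$

*Proof.* We first recall why $k_v\ge0$ for $v\succeq0$; this monotonicity is classical (cf. [4, 15]). Differentiate $x\circ s=v$ along a segment in $\mathcal X$, and write $\dot x=x\circ h$. Then

$$\langle\dot x,\dot s\rangle=\langle h,x\circ\dot s\rangle=-\langle s\circ h,x\circ h\rangle=-\tfrac12\operatorname{tr}(hvh)-\tfrac12\operatorname{tr}(xhsh)\le0.$$

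Integration gives $k_v\ge0$. Taking $v=w-\lambda_wI$, we obtain

$$k_w(x,\tilde x)\ge\lambda_w\operatorname{tr}\big((x-\tilde x)x^{-1}(x-\tilde x)\tilde x^{-1}\big)\ge\frac{\lambda_w\|x-\tilde x\|^2}{\operatorname{tr}x\,\operatorname{tr}\tilde x}.$$

Let $A=\langle s_w(D),\tilde D\rangle$, $B=\langle s_w(\tilde D),D\rangle$, and $\rho=(B/A)^{1/4}$. By symmetry, we may assume $\rho\ge1$. With $x=D/\rho$, $\tilde x=\rho\tilde D$, and $Z=\tilde x-x$, the last inequality reads $2\sqrt{AB}-2\operatorname{tr}w\ge\lambda_w\|Z\|^2$. Finally, $\rho(\tilde D-D)=Z-(\operatorname{tr}Z)D$, so $\|\tilde D-D\|\le(1+\sqrt n)\|Z\|$. □

Call a function on a rectangle $U\times\tilde U\subset\mathcal X\times\mathcal X$ *separable* if it is a finite sum $\sum_jf_j(x)g_j(\tilde x)$. The factors are arbitrary real functions. Call it *SOS* if it is a finite sum of squares of separable functions. Sums and products of SOS functions are SOS. If $P(x),Q(\tilde x)\succeq0$ and the matrix $E$ has separable entries, then

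$$\operatorname{tr}(PEQE^T)=\|P^{1/2}EQ^{1/2}\|^2\quad\text{is SOS}.\tag{17}$$

To localize, we fix two ultrafilters $\mathcal U$ and $\tilde{\mathcal U}$ on $\mathcal X$, one for each variable. Every real function of $x$ or of $\tilde x$ then has a limit in $[-\infty,\infty]$. Limits are denoted by a star or an arrow, and a tilde marks quantities attached to $\tilde x$. We write

$$f\sqsupseteq g$$

if $f-g$ is SOS on $U\times\tilde U$ for some $U\in\mathcal U$ and $\tilde U\in\tilde{\mathcal U}$. These sets may be shrunk finitely many times without mention. Let $\mathcal B$ be the ring of separable functions with bounded factors. Each $b=\sum_jf_jg_j\in\mathcal B$ has the limit $b^*=\sum_jf_j^*g_j^*$.

The next lemma is the basic observation of the method of [13], in our notation.

**Lemma 5.** *Let $E_1,\dots,E_l$ be separable, and let $b_{ij}=b_{ji}\in\mathcal B$. If the matrix $(b_{ij}^*)$ is positive definite, then $\sum_{i,j}b_{ij}E_iE_j\sqsupseteq0$.*

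*Proof.* Let $b\in\mathcal B$ have limit zero. Then $b$ is a finite sum of products $f(x)g(\tilde x)$ in which one factor is bounded and the other tends to zero. Given $\varepsilon>0$, we can move a constant between the factors and shrink the rectangle so that $|f|,|g|\le\varepsilon$. Then

$$2(\varepsilon^2+fg)=(\varepsilon+f)(\varepsilon+g)+(\varepsilon-f)(\varepsilon-g)\sqsupseteq0.$$

Hence $\varepsilon\pm b\sqsupseteq0$ for every $\varepsilon>0$, and so

$$\varepsilon(E_i^2+E_j^2)+2bE_iE_j=\tfrac12(\varepsilon+b)(E_i+E_j)^2+\tfrac12(\varepsilon-b)(E_i-E_j)^2\sqsupseteq0.$$

Apply this to $b=b_{ij}-b_{ij}^*$ with small $\varepsilon$, and use $\sum b_{ij}^*E_iE_j\sqsupseteq c\sum E_i^2$. □

Next, we separate the scales of $x$. Write $x=\sum_i\lambda_iv_iv_i^T$, with $\lambda_1\ge\dots\ge\lambda_n>0$ and orthonormal $v_i$. Divide the indices into consecutive groups $I_1,I_2,\dots$ by cutting after $i$ exactly when $\lambda_{i+1}/\lambda_i\to0$. The spaces $H_a=\operatorname{span}\{v_i^*:i\in I_a\}$ form an ordered orthogonal decomposition of $\mathbb R^n$. We write matrices in block form in a fixed orthonormal basis adapted to it.

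**Lemma 6.** *On a member of $\mathcal U$, we have*

$$x=L\Lambda L^T,\qquad\Lambda=\operatorname{diag}(\ell_a^2D_a),\qquad\ell_a>0,\qquad\operatorname{tr}D_a=1,$$

*where $L$ is block unit lower triangular, $L\to I$, each $D_a$ has a positive definite limit, and $\sigma_a:=\ell_{a+1}/\ell_a\to0$. Define the symmetric matrix $T$ by*

$$T_{ab}=\ell_a^2\,\big(L^Ts_w(x)L\big)_{ab}\qquad(a\le b).$$

*Then $T$ is a rational function of $p=(L,(D_a),(\sigma_a))$. Its denominator does not vanish on the slice*

$$\Pi=\{p:L=I,\ \sigma=0,\ \text{all }D_a\text{ are positive definite of trace one}\},$$

*and $T_{aa}=s_{w_{aa}}(D_a)$ on $\Pi$.*

*Proof.* Let $\mu_a^2$ be the largest eigenvalue in the $a$th group, and put $M=\operatorname{diag}(\mu_aI)$. Then $x=CM^2C^T$, where $C$ tends to an invertible block diagonal matrix $C^*$. Block elimination gives $C=L_1R$, with $L_1\to I$ block unit lower triangular and $R\to C^*$ block upper triangular. Since $\mu_b/\mu_a\to0$ for $a<b$, we also have $R_1:=M^{-1}RM\to C^*$. Hence $R_1R_1^T=L_2\operatorname{diag}(G_a)L_2^T$, where $L_2\to I$ is block unit lower triangular and the $G_a$ have positive definite limits. Take $L=L_1ML_2M^{-1}$ and $\ell_a^2D_a=\mu_a^2G_a$. This proves the first assertion.

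With $K=\Lambda L^Ts_w(x)L$, the equation $x\circ s_w(x)=w$ becomes

$$L^TLK+K^TL^TL=2L^TwL,\qquad K_{ab}=\begin{cases}D_aT_{ab},&a\le b,\\(\sigma_b\cdots\sigma_{a-1})^2D_aT_{ab},&a>b.\end{cases}$$

This is a square linear system for $T\in\mathbb S^n$, with coefficients polynomial in $p$. On $\Pi$, it reduces to $D_a\circ T_{aa}=w_{aa}$ and $D_aT_{ab}=2w_{ab}$ for $a<b$, so it is nonsingular there. Cramer's rule completes the proof. □

**Lemma 7.** *For every pair of ultrafilters, $k_w\sqsupseteq0$.*

*Proof.* Let $(H_a)$ and $(\tilde H_b)$ be the ordered decompositions attached to $\mathcal U$ and $\tilde{\mathcal U}$.

*Case 1.* Suppose that they differ. Consider the pairs $(a,b)$ for which $H_a$ is not orthogonal to $\tilde H_b$. Every $a$ and every $b$ occurs in such a pair. There are two distinct pairs $(a,b)$ and $(a_1,b_1)$ with $a_1\le a$ and $b\le b_1$. Otherwise, the pairs would form the graph of an increasing bijection, and the decompositions would coincide.

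Choose $i\in I_a$, $j\in\tilde I_b$, $i_1\in I_{a_1}$, and $j_1\in\tilde I_{b_1}$ such that $v_i^T\tilde v_j$ and $v_{i_1}^T\tilde v_{j_1}$ have nonzero limits. By (15), (17), and Lemma 5,

$$\begin{aligned}k_w+2\operatorname{tr}w&\sqsupseteq\lambda_w(v_i^T\tilde v_j)^2\frac{\tilde\lambda_j}{\lambda_i}+\lambda_w(v_{i_1}^T\tilde v_{j_1})^2\frac{\lambda_{i_1}}{\tilde\lambda_{j_1}}\\&\sqsupseteq c\Big(\frac{\tilde\lambda_j}{\lambda_i}+\frac{\lambda_{i_1}}{\tilde\lambda_{j_1}}\Big)\sqsupseteq2cfg,\end{aligned}$$

where $f=(\lambda_{i_1}/\lambda_i)^{1/2}$ and $g=(\tilde\lambda_j/\tilde\lambda_{j_1})^{1/2}$. Both $f^*$ and $g^*$ are positive, and at least one is infinite. So $f\ge f_0$ and $g\ge g_0$ for positive constants with $cf_0g_0\ge\operatorname{tr}w$. Since $fg-f_0g_0=(f-f_0)g+f_0(g-g_0)\sqsupseteq0$, the claim follows.

In the two remaining cases, the decompositions coincide, and we apply Lemma 6 to $x$ and $\tilde x$ in the same basis. Put

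$$\rho_a=\tilde\ell_a/\ell_a,\qquad E=L^{-1}(\tilde L-L),\qquad\tilde E=\tilde L^{-1}(L-\tilde L).$$

Both $E$ and $\tilde E$ are strictly block lower triangular. Substituting $\tilde x=L(I+E)\tilde\Lambda(I+E)^TL^T$ and the analogous formula for $x$ into (16), we get

$$k_w=\sum_a\big(\rho_a^2A_a+\rho_a^{-2}B_a\big)-2\operatorname{tr}w+J+\tilde J,\tag{18}$$

where

$$\begin{aligned}A_a(p,\tilde p)&=\operatorname{tr}(T_{aa}\tilde D_a)+2\sum_{b>a}\operatorname{tr}(T_{ab}E_{ba}\tilde D_a),&B_a(p,\tilde p)&=A_a(\tilde p,p),\\J&=\operatorname{tr}\big(L^Ts_w(x)L\,E\tilde\Lambda E^T\big),&\tilde J&=\operatorname{tr}\big(\tilde L^Ts_w(\tilde x)\tilde L\,\tilde E\Lambda\tilde E^T\big).\end{aligned}$$

By (17), $J$ and $\tilde J$ are SOS.

Call a function of $(p,\tilde p)$ *regular* if it is a polynomial divided by $Q(p)Q(\tilde p)$, where the polynomial $Q$ has no zero on $\Pi$. Regular functions belong to $\mathcal B$, and their limits are their values at $(p^*,\tilde p^*)\in\Pi\times\Pi$. By Lemma 6, $A_a$ and $B_a$ are regular, and $A_a=\langle s_{w_{aa}}(D_a),\tilde D_a\rangle$ on $\Pi\times\Pi$. Lemma 4, applied to $w_{aa}$, gives

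$$\sqrt{A_aB_a}\ge\operatorname{tr}w_{aa}+c\|\tilde D_a-D_a\|^2\qquad\text{on }\Pi\times\Pi.\tag{19}$$

*Case 2.* Suppose that $p^*\ne\tilde p^*$. By (19), $\sum_a\sqrt{A_a^*B_a^*}>\operatorname{tr}w$. Choose constants $0<\alpha_a<A_a^*$ and $0<\beta_a<B_a^*$ with $\sum_a\sqrt{\alpha_a\beta_a}\ge\operatorname{tr}w$. By Lemma 5,

$$\rho_a^2A_a+\rho_a^{-2}B_a\sqsupseteq\alpha_a\rho_a^2+\beta_a\rho_a^{-2}\sqsupseteq2\sqrt{\alpha_a\beta_a},$$

and (18) gives the claim.

*Case 3.* Suppose that $p^*=\tilde p^*$. Define the regular functions

$$\tau_a=\frac{A_a(p,p)+A_a(\tilde p,\tilde p)}2,\qquad g_a=\frac{A_a-B_a}2,\qquad h_a=\frac{A_a+B_a}2-\tau_a.$$

Since $\sum_aA_a(p,p)=\langle x,s_w(x)\rangle$, we have $\sum_a\tau_a=\operatorname{tr}w$. Both $g_a$ and $h_a$ vanish on the diagonal $p=\tilde p$. As $h_a$ is symmetric in $p$ and $\tilde p$, its first derivatives vanish there too.

For $0<t\le1$, let $t_a=t\operatorname{tr}w_{aa}$, and put $z_a=\rho_a-\rho_a^{-1}$. Using $(\rho_a+\rho_a^{-1})^2=z_a^2+4$, we obtain

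$$\begin{aligned}\rho_a^2A_a+\rho_a^{-2}B_a-2\tau_a={}&t_a\Big(z_a+\frac{g_a(\rho_a+\rho_a^{-1})}{2t_a}\Big)^2\\&+\Big(\tau_a+h_a-t_a-\frac{g_a^2}{4t_a}\Big)z_a^2+2h_a-\frac{g_a^2}{t_a}.\end{aligned}$$

The coefficient of $z_a^2$ in the second line tends to $(1-t)\operatorname{tr}w_{aa}$. For $t<1$, Lemma 5 and (18) therefore give

$$k_w\sqsupseteq c\sum_az_a^2+J+\tilde J+q_t,\qquad q_t:=\sum_a\Big(2h_a-\frac{g_a^2}{t_a}\Big).\tag{20}$$

The function $q_t$ is regular and vanishes to second order on the diagonal. Taylor expansion of its numerator writes it as a quadratic form in $\tilde p-p$ with regular coefficients. The limit form $q_t^*$ is the quadratic Taylor term of $q_t(p^*,\cdot)$ at $p^*$. On $\Pi\times\Pi$, we have $\tau_a=\operatorname{tr}w_{aa}$, and (19) yields

$$2\tau_ah_a-g_a^2+h_a^2=A_aB_a-\tau_a^2\ge c\|\tilde D_a-D_a\|^2.$$

The term $h_a^2$ is of fourth order. So $q_1^*$ is positive definite on the direction space of $\Pi$, and the same holds for $q_t^*$ with some $t<1$, which we now fix. By Finsler's lemma, adding a large multiple of $\|\tilde L-L\|^2+\|\tilde\sigma-\sigma\|^2$ makes $q_t^*$ positive definite in all directions. Thus Lemma 5 gives a constant $C$ with

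$$q_t\sqsupseteq-C\|\tilde L-L\|^2-C\|\tilde\sigma-\sigma\|^2.\tag{21}$$

It remains to absorb the two negative terms. Since $\tilde\sigma_a/\sigma_a=\rho_{a+1}/\rho_a$,

$$\sigma_a\tilde\sigma_a(z_a^2+z_{a+1}^2)-2(\tilde\sigma_a-\sigma_a)^2=\sigma_a\tilde\sigma_a\big[(\rho_{a+1}-\rho_a^{-1})^2+(\rho_a-\rho_{a+1}^{-1})^2\big]\sqsupseteq0.$$

As $\sigma_a\tilde\sigma_a\to0$, Lemma 5 shows that, with the constant $c$ of (20),

$$c\sum_az_a^2\sqsupseteq C\|\tilde\sigma-\sigma\|^2.\tag{22}$$

For $a<b$, put $O_{ba}=(\tilde\ell_a/\ell_b)E_{ba}$ and $\tilde O_{ba}=(\ell_a/\tilde\ell_b)\tilde E_{ba}$. By (15), $L^Ts_w(x)L\succeq\lambda_w\Lambda^{-1}\succeq\lambda_w\operatorname{diag}(\ell_a^{-2}I)$. Also, $\tilde\Lambda\succeq c\operatorname{diag}(\tilde\ell_a^2I)$. By (17) and symmetry,

$$J+\tilde J\sqsupseteq c\sum_{a<b}\big(\|O_{ba}\|^2+\|\tilde O_{ba}\|^2\big).$$

On the other hand,

$$\big\langle L^{-1}(\tilde L-L),\tilde L^{-1}(\tilde L-L)\big\rangle=-\langle E,\tilde E\rangle=-\sum_{a<b}\frac{\ell_b\tilde\ell_b}{\ell_a\tilde\ell_a}\langle O_{ba},\tilde O_{ba}\rangle.$$

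The coefficients on the right tend to zero, while $L$ and $\tilde L$ tend to $I$. Two applications of Lemma 5 give

$$J+\tilde J\sqsupseteq-2C\langle E,\tilde E\rangle\sqsupseteq C\|\tilde L-L\|^2.\tag{23}$$

Combining (20)–(23) proves the claim. □

**Theorem 3.** *For every positive definite $w\in\mathbb S^n$, there is an $N$ such that $\Gamma_w$ has a square lift over $\mathbb S^N_+$. Consequently, every weighted semidefinite complementarity problem with this weight is equivalent to an unweighted one over $\mathbb S^N_+$, in the sense of Theorem 2(i), and monotonicity is preserved. If $F$ is affine and monotone, then (13) with $\mathcal L=\mathbb S^N_+$ is expressible as a semidefinite program, and its feasible points satisfy (14).*

*Proof.* By Lemma 7, every pair of ultrafilters has members $U,\tilde U$ such that $k_w$ is SOS on $U\times\tilde U$. The space of pairs of ultrafilters is compact, so finitely many of these rectangles cover $\mathcal X\times\mathcal X$. Their sides generate a finite partition of $\mathcal X$, and $k_w$ is SOS on the product of any two cells. Extending the factors by zero and adding shows that $k_w$ is SOS on all of $\mathcal X\times\mathcal X$.

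A square $(f(x)^Tg(\tilde x))^2$ equals $\langle ff^T,gg^T\rangle$. Taking direct sums, we obtain maps $X,S:\mathcal X\to\mathbb S^N_+$ with

$$k_w(x,\tilde x)=2\langle X(x),S(\tilde x)\rangle.$$

Since $k_w(x,x)=0$, the matrices $X(x)$ and $S(x)$ are complementary. Since $k_w$ is symmetric, (16) shows that any two of the points $(x,s_w(x),X(x),S(x))$ satisfy (3). Thus the form $\langle x,s\rangle-\langle X,S\rangle$ vanishes on all differences of these points. By polarization, it vanishes on the span of the differences. The affine hull of the points therefore satisfies the hypotheses of Lemma 1, which provides a square lift. The other assertions follow by the proof of Theorem 2, with $\langle X,S\rangle$ in place of $X^TS$. □

## 6. Conclusions

Every weight $w\in\mathcal K$ can be removed from an SOC complementarity problem at linear cost in size, without losing monotonicity or the Cartesian $P_*(\kappa)$ property. A solvable monotone linear WSOCCP can therefore be passed to an SOC programming solver, and any feasible point of value at most $\varepsilon^2$ satisfies $\|\varphi\|\le\varepsilon$. We do not claim that uniqueness or nondegeneracy of solutions passes to the lifted problem, or that four cones per block is the minimum.

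On semidefinite cones, we have treated positive definite weights only, and the proof gives no bound on $N$. We leave open whether singular weights can be removed on $\mathbb S^n_+$ for $n\ge3$, and whether $N$ can be taken polynomial in $n$.
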